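# A complexity classification of robust optimization with belief functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with a finite set of cost scenarios is studied, in which the evidence about the scenarios is a belief function and solutions are compared by the generalized Hurwicz criterion. We ask which shapes of evidence make this problem tractable, and answer the question for every class of families of focal sets that is closed under conditioning and under deleting focal sets. For each such class the problem is polynomially solvable, or strongly NP-hard with an approximation scheme, or NP-hard to approximate below an explicit constant which an algorithm matches up to any $\varepsilon>0$. The answer depends only on the chains and sunflowers in the class. Possibility distributions form the smallest class of the intermediate kind.

**Keywords:** robust optimization, Hurwicz criterion, belief function, possibility theory, computational complexity

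## 1 Introduction

Consider the problem of minimizing a nonnegative cost $f(\pmb x,\pmb c)$ over a nonempty compact set $\mathbb X\subseteq\mathbb R^n$, where the vector $\pmb c$ is only known to be one of the scenarios $\pmb c_1,\dots,\pmb c_K$. Evidence about the true scenario is given by a mass function $m$ on the subsets of $[K]=\{1,\dots,K\}$, with focal sets $\mathcal F=\{F:m(F)>0\}$. Let $\pmb y(\pmb x)$ be the vector of the costs $y_k=f(\pmb x,\pmb c_k)$, and write $\max_F\pmb y$ and $\min_F\pmb y$ for its extreme values on $F$. For $\alpha\in[0,1]$, the *generalized Hurwicz criterion* is

$$H(\pmb y)=\sum_{F\in\mathcal F}m(F)\Big(\alpha\max_F\pmb y+(1-\alpha)\min_F\pmb y\Big).$$

Goerigk, Guillaume, Kasperski and Zieliński [9] investigated the *robust optimization problem with belief functions*

$$(\mathrm{ROBF})\qquad \min_{\pmb x\in\mathbb X}H(\pmb y(\pmb x)).$$

Suppose that $\mathbb X$ is a polytope and $f$ is linear. It is shown in [9] that ROBF is a linear program if $\alpha=1$, or if $\alpha\ge1/2$ and no focal set has more than two elements. It is NP-hard for each $\alpha<1$, by a reduction with exponentially many implicitly given focal sets. It can be approximated within $1/\alpha$, and it can be solved by guessing the cheapest scenario of every focal set, which is efficient when there are few focal sets. For a single focal set, see also [3].

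These results say little about structured evidence with many large focal sets. The main example is a possibility distribution, whose focal sets are nested. It is treated in [11] for $\alpha=1$, while [9] reduces it to a general belief function. A different restriction, in which focal sets are products of sets of coefficients, is studied in [1, 15]. General sums of minima of convex functions are handled in [14] by mixed integer programming and local search.

We ask the following question. *Which families of focal sets make ROBF tractable, and how well can it be approximated for the others?* In the spirit of structural classifications of constraint satisfaction problems [10], we restrict only $\mathcal F$ and leave the masses, the costs and the polytope arbitrary. Theorem 1 gives the answer for every hereditary class of families and every rational $\alpha<1$. It determines both the complexity of exact solution and the best approximation ratio. Most of the work lies in the algorithms, which show that chains and sunflowers are the only obstacles, whatever the size and number of the focal sets.

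The classification separates the usual ways of pooling possibilistic evidence. Mixtures and disjunctive combinations of a fixed number of possibility distributions admit a polynomial time approximation scheme (PTAS). For Dempster's combination of just two, no constant ratio below $1/\alpha$ is possible unless P = NP.

Section 2 collects the facts on set families that we need, and Section 3 states the classification. The hardness results are proved in Section 4, the exact algorithm is given in Section 5, and the approximation algorithms in Section 6. Section 7 treats possibilistic evidence.

## 2 Belief functions and families of focal sets

A mass function is nonnegative, vanishes on $\emptyset$ and sums to 1. For $\mathcal G\subseteq\mathcal F$ we write $m(\mathcal G)=\sum_{F\in\mathcal G}m(F)$. Dempster's conditioning on an event $E$ (see [13]) replaces $\mathcal F$ by its *trace* $\{F\cap E:F\in\mathcal F\}\setminus\{\emptyset\}$. A class $\mathcal C$ of finite families of nonempty finite sets is *hereditary* if it is closed under renaming elements, taking traces and taking subfamilies.

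The *chain* of length $t$ is the family $\{[1],\dots,[t]\}$. A *sunflower of type $(\kappa,s)$* with $t$ petals is a family $\{C\cup P_1,\dots,C\cup P_t\}$, where the kernel $C$ and the petals $P_i$ are pairwise disjoint, $|C|=\kappa\ge0$ and $|P_i|=s\ge1$. Sets $F_1,\dots,F_t$ *induce* this sunflower if $C\cup P_i\subseteq F_i$ and $P_i\cap F_j=\emptyset$ for $i\ne j$. The sunflower is then a trace of $\{F_1,\dots,F_t\}$.

A type is *present* in $\mathcal C$ if $\mathcal C$ contains sunflowers of this type with every number of petals, and *absent* otherwise. Sets that induce a sunflower of type $(0,1)$ are called *irredundant*: each has an element lying in none of the others. Let $\nu(\mathcal F)$ be the largest size of an irredundant subfamily of $\mathcal F$.

**Proposition 1.** *Let $\omega$ be a probability distribution on a family $\mathcal B$. Suppose that each $F\in\mathcal B$ has an $s$-element subset $P_F$, every element of which lies in members of $\mathcal B$ of total probability at most $1/(st^2)$. Then there are $F_1,\dots,F_t\in\mathcal B$ with $P_{F_i}\cap F_j=\emptyset$ for all $i\ne j$.*

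*Proof.* Draw $F_1,\dots,F_t$ independently from $\omega$. Each of the $t(t-1)$ conditions fails with probability at most $1/t^2$. ∎

**Proposition 2.** *If $t^3$ sets, each with more than $\kappa+s$ elements, induce a sunflower of type $(\kappa,s)$, then $t$ of them induce a sunflower of type $(\kappa+1,s)$ or $(\kappa,s+1)$.*

*Proof.* Choose $k_i\in F_i\setminus(C\cup P_i)$ for each $i$. No $k_i$ lies in a petal. If some $k_i$ belongs to $t$ of the sets, keep these sets and add $k_i$ to the kernel. Otherwise apply Proposition 1 to the uniform distribution and the subsets $\{k_i\}$, and add $k_i$ to $P_i$ in each of the $t$ sets obtained. ∎

## 3 The restricted ROBF problem

Fix a rational $\alpha\in[0,1)$ and a hereditary class $\mathcal C$. An instance of $\mathrm{ROBF}(\mathcal C)$ consists of a nonempty polytope $\mathbb X\subseteq\mathbb R^n_+$ given by linear constraints, scenarios $\pmb c_k\ge\pmb 0$ with $f(\pmb x,\pmb c)=\pmb c^T\pmb x$, and an explicitly listed mass function with $\mathcal F\in\mathcal C$. All data are rational.

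For $\alpha>0$ put $\beta=(1-\alpha)/\alpha$, and assign values to types of sunflowers as in Table 1. No other types are needed.

**Table 1.** The values of sunflower types.

| Type | Value |
|---|---|
| $(0,1)$ | $\rho_1=1$ |
| $(0,z)$ and $(1,z-1)$, $z\ge2$ | $\rho_z=\max\{1+\beta\frac{z-2}{z-1},\ (1+\beta)\frac{z-1}{z}\}$ |
| $(2,1)$ | $\rho_*=\max\{\frac{1+\beta}{2},\ \frac{1+\sqrt{1+\beta}}{2}\}$ |

Comparing the terms of the maxima gives

$$1=\rho_1\le\rho_2\le\rho_*<\rho_3<\rho_4<\cdots,\qquad \lim_{z\to\infty}\rho_z=1/\alpha .$$

Let $\rho(\mathcal C)$ be the supremum of 1 and the values of the types present in $\mathcal C$.

**Theorem 1.** *Let $\mathcal C$ be hereditary and $\alpha\in(0,1)$.*

1. *If $\rho(\mathcal C)=1$ and $\mathcal C$ excludes some chain, then $\mathrm{ROBF}(\mathcal C)$ is solvable in polynomial time.*
2. *If $\rho(\mathcal C)=1$ and $\mathcal C$ contains all chains, then $\mathrm{ROBF}(\mathcal C)$ is strongly NP-hard and has a PTAS.*
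3. *If $\rho(\mathcal C)>1$, then $\mathrm{ROBF}(\mathcal C)$ is approximable within $\rho(\mathcal C)+\varepsilon$ for every $\varepsilon>0$, and NP-hard to approximate within any constant smaller than $\rho(\mathcal C)$.*

*For $\alpha=0$, the problem is solvable in polynomial time if $\mathcal C$ excludes some chain and the types $(0,2)$ and $(1,1)$ are absent. Otherwise it is NP-hard to approximate within any constant.*

The negative statements follow from Theorems 2 and 3. The positive ones follow from Theorems 4–6 together with Proposition 3 below.

Put $d=2$ if $\alpha<1/2$ and $d=3$ otherwise, and let $\mathcal F_d$ be the family of focal sets with at least $d$ elements. We have $\rho_*>1$, while $\rho_2>1$ if and only if $\alpha<1/2$. Hence, for $\alpha>0$, the condition $\rho(\mathcal C)=1$ says that all types with $\kappa+s=d$ are absent.

**Proposition 3.** *If all types with $\kappa+s=d$ are absent from $\mathcal C$, then $\nu(\mathcal F_d)$ is bounded over $\mathcal F\in\mathcal C$.*

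*Proof.* Choose $t$ such that $\mathcal C$ contains no sunflower of these types with $t$ petals. If $\mathcal F_d$ had $t^{3^{d-1}}$ irredundant sets, then $d-1$ applications of Proposition 2 would produce one. ∎

For example, suppose that each piece of evidence rules out at most $p$ scenarios, where $p$ is fixed. No chain or sunflower in the resulting class has more than $p+1$ members. The problem is therefore polynomially solvable, although both the number and the size of the focal sets are unbounded.

## 4 Computational complexity of the restricted ROBF problem

We begin with sunflowers. An instance of LABEL COVER is a bipartite graph $(V,V',E)$, in which all vertices of $V$ have the same positive degree, together with maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling of the vertices satisfies the edge $e=(v,v')$ if $\pi_e$ sends the label of $v$ to the label of $v'$. For every $\delta>0$ there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\delta$ fraction can [2, 12]. Indexing a gadget by all maps on $\Sigma$, as we do below, is a standard device (see, e.g., [7]).

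**Theorem 2.** *Restrict ROBF to sunflowers of one type from Table 1, with equal masses. For $\alpha\in(0,1)$ it is NP-hard to approximate within any constant smaller than the value of the type. For $\alpha=0$ and the types $(0,2)$ and $(1,1)$, it is NP-hard to approximate within any constant.*

*Proof.* Let the type be $(\kappa,s)$, and let $h$ be $\alpha$ times the largest entry of a vector plus $1-\alpha$ times its smallest entry. Fix $\pmb a\in\mathbb Q^\kappa_+$ and vectors $\pmb u^1,\dots,\pmb u^q\in\mathbb Q^s_+$, not necessarily distinct, with mean $\bar{\pmb u}$. Set

$$A=\frac1q\sum_{i}h(\pmb a,\pmb u^i),\qquad B=h(\pmb a,\bar{\pmb u}),\qquad D^2=\frac1q\sum_i\|\pmb u^i-\bar{\pmb u}\|_2^2 .$$

We first show that, if $A>0$, every constant ratio below $B/A$ is NP-hard to achieve.

Given an instance of LABEL COVER, let $\mathbb X$ consist of the vectors $\pmb x\ge\pmb 0$ with

$$\sum_{\sigma\in\Sigma}x_{v\sigma}=1\quad(v\in V\cup V'),\qquad x_{v',\pi_e(\sigma)}\ge x_{v\sigma}\quad(e=(v,v')\in E,\ \sigma\in\Sigma).$$

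If $\mathbb X$ is empty, the instance is recognized as unsatisfiable by linear programming, so assume it is not. The kernel scenarios have the constant costs $\pmb a$, which are linear on $\mathbb X$ because of the equality constraints. For each $v\in V$ and each map $\chi:\Sigma\to[q]$ we form a petal whose $s$ scenarios have the cost vector $\sum_\sigma x_{v\sigma}\pmb u^{\chi(\sigma)}$.

A labeling that satisfies all edges gives a 0–1 point of $\mathbb X$ with value $A$. Suppose now that at most a $\delta$ fraction of the edges can be satisfied, and let $\pmb x\in\mathbb X$. Label each vertex $v$ independently according to $(x_{v\sigma})_\sigma$. An edge $(v,v')$ is satisfied with probability at least $\sum_\sigma x_{v\sigma}^2$, so the average of this sum over $V$ is at most $\delta$. For uniformly random $v$ and $\chi$, the independence of the values of $\chi$ yields

$$\mathbb E\,\Big\|\sum_\sigma x_{v\sigma}\pmb u^{\chi(\sigma)}-\bar{\pmb u}\Big\|_2^2\le D^2\delta .$$

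Since $h$ is 1-Lipschitz, the value of $\pmb x$ is at least $B-D\sqrt\delta$. Taking $\delta$ small proves the claim.

It remains to choose the data. We describe the list $\pmb u^1,\dots,\pmb u^q$ as a random vector $\pmb u$ with rational probabilities. Let $\pmb e_J$ be a uniformly random coordinate vector of $\mathbb R^s$.

*Type $(1,s)$.* Take $\pmb a=(1)$. For $\pmb u=\pmb 1-\pmb e_J$ and $\alpha>0$ we get $B/A=1+\beta(s-1)/s$. Alternatively, for an integer $M\ge s$, let $\pmb u=\pmb 1-\pmb e_J$ with probability $1-1/M$, and $\pmb u=(M/s)\pmb 1$ otherwise. As $M\to\infty$, we have $B\to1$ and $0<A\to\alpha(s+1)/s$. This gives both terms of $\rho_{s+1}$, and an unbounded ratio when $\alpha=0$.

*Type $(0,s+1)$.* Use the previous vectors with an extra coordinate equal to 1 in place of the kernel.

*Type $(2,1)$.* The data for type $(1,1)$, with $\pmb a=(1,1)$, give $(1+\beta)/2$ in the limit. Next take $\pmb a=(1,\theta)$, and let $u=1$ with probability $\theta$ and $u=0$ otherwise. Then $B/A=(1+\beta\theta)/(1+\beta\theta^2)$. This tends to $(1+\sqrt{1+\beta})/2$ as $\theta$ tends to $1/(1+\sqrt{1+\beta})$. ∎

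In particular, bounding the size of the focal sets does not make the problem polynomially solvable unless P = NP. The remark to that effect after Theorem 2 in the arXiv version of [9] should refer to their number.

**Theorem 3.** *For nested focal sets and each $\alpha\in[0,1)$, ROBF is strongly NP-hard. Unless FPT = W[1], it has no approximation scheme whose running time is a computable function of $1/\varepsilon$ times a polynomial in the input size. For $\alpha=0$ it is NP-hard to approximate within any constant.*

*Proof.* We reduce from CLIQUE, which is NP-complete, and W[1]-complete with the clique size $L\ge2$ as parameter [4]. Given a graph $(V,E)$, use variables $x_0=1$ and $x_{jv}\in[0,1]$ for $j\in[L]$, $v\in V$. Require $x_{iu}+x_{jv}\ge1$ whenever $i\ne j$ and $\{u,v\}\notin E$, including the case $u=v$.

Put $\xi_j=\min_vx_{jv}$. A clique $v_1,\dots,v_L$ gives a feasible point with all $\xi_j=0$: set $x_{jv_j}=0$ and all other variables to 1. Conversely, if all $\xi_j<1/2$, then the minimizers form a clique of size $L$.

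Let scenario $0$ have cost $Lx_0$, and let scenario $(j,v)$ have cost $(L-j)x_0+x_{jv}$. Give mass $1/L$ to each of the nested sets $F_j=\{0\}\cup\{(i,v):i\le j,\ v\in V\}$. The largest cost in $F_j$ is $L$ and the smallest is $L-j+\xi_j$. Thus

$$H=\alpha L+(1-\alpha)\frac{L-1}{2}+\frac{1-\alpha}{L}\sum_{j}\xi_j .$$

Any ratio smaller than $1+(1-\alpha)/(2L^2)$ decides CLIQUE, which proves the first two statements.

For $\alpha=0$, omit scenario 0, give $(j,v)$ the cost $M^{-j}(x_0+(M-1)x_{jv})$, and make the mass of $F_j$ proportional to $M^j$. Then $H$ is proportional to $L+(M-1)\sum_j\xi_j$. Taking $M=2\gamma L+1$ gives a gap of $1+\gamma$ for any positive integer $\gamma$. ∎

Every nested family is, up to renaming, a subfamily of a chain. So Theorem 3 applies to every hereditary class that contains all chains.

## 5 Solving the restricted ROBF problem

All our algorithms have the same form. Call a list of convex nondecreasing functions on $\mathbb R^K_+$ a *$\gamma$-cover* if every function $G$ in it satisfies $G\ge H$, and for every $\pmb y\ge\pmb 0$ some $G$ in it satisfies $G(\pmb y)\le\gamma H(\pmb y)$. Minimizing each $G(\pmb y(\pmb x))$ over $\mathbb X$ and keeping the best solution gives a $\gamma$-approximation.

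Our functions are built from the coordinates by maxima and nonnegative linear combinations, so each minimization is a linear program of polynomial size. The lists do not depend on $\mathbb X$ or $f$. They therefore reduce any convex version of ROBF to the same number of convex problems.

For $|F|<d$, the term $\alpha\max_F\pmb y+(1-\alpha)\min_F\pmb y$ is already convex and nondecreasing. Indeed, for $F=\{i,j\}$ and $\alpha\ge1/2$ it equals $\max\{\alpha y_i+(1-\alpha)y_j,\ \alpha y_j+(1-\alpha)y_i\}$, as observed in [9]. For a sequence $W$ of scenarios that meets every member of $\mathcal F_d$, let $G_W$ be obtained from $H$ as follows. For each $F\in\mathcal F_d$, replace $\min_F\pmb y$ by $y_k$, where $k$ is the first element of $W$ in $F$. Then $G_W$ is convex and nondecreasing, and $G_W\ge H$.

The Ramsey step in the next proof is the one that relates semi-ladders to ladders and co-matchings in [6, Lemma 2].

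**Theorem 4.** *Let $\alpha\in[0,1)$ and $\nu=\nu(\mathcal F_d)$, and suppose that no subfamily of $\mathcal F$ has the chain of length $t$ as a trace. Then the functions $G_W$ with $|W|\le2^{\nu+t}$ form a 1-cover.*

*Proof.* Fix $\pmb y$ and construct $W=(k_1,\dots,k_p)$ greedily. As long as some members of $\mathcal F_d$ avoid $k_1,\dots,k_{i-1}$, let $k_i$ be a cheapest scenario in their union, and let $F_i$ be one of them that contains $k_i$. The first element of $W$ in any $F\in\mathcal F_d$ is a cheapest element of $F$, so $G_W(\pmb y)=H(\pmb y)$.

We have $k_i\in F_i$ and $k_j\notin F_i$ for $j<i$. Color the pair $j<i$ red if $k_i\in F_j$, and blue otherwise. A red clique of size $t$ gives the chain of length $t$ as a trace. A blue clique of size $\nu+1$ gives $\nu+1$ irredundant sets. Neither exists, so $p\le2^{\nu+t}$ by Ramsey's theorem. ∎

## 6 Approximation algorithms for the restricted ROBF problem

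In this section $\alpha\in(0,1)$. Write

$$U(\pmb y)=\sum_{F\in\mathcal F}m(F)\max_F\pmb y,\qquad \varphi_F(\pmb y)=\max_F\pmb y+\beta\min_F\pmb y,$$

so that $H=\alpha\sum_Fm(F)\varphi_F$ and $\alpha U\le H\le U$. We first show that long chains are no obstacle to an approximation scheme.

**Theorem 5.** *Let $\nu=\nu(\mathcal F_d)$ and $q=\lceil\beta/\varepsilon\rceil$. The functions $G_W$ with $|W|\le\nu^2q$ form a $(1+\varepsilon)$-cover.*

*Proof.* Fix $\pmb y$ and consider the intervals $[\min_F\pmb y,\max_F\pmb y]$ for $F\in\mathcal F_d$. Pairwise disjoint intervals come from pairwise disjoint sets, so there are at most $\nu$ of them. By the usual greedy argument, some set $S$ of at most $\nu$ nonnegative numbers meets every interval.

For each threshold $\tau=j\sigma/q$ with $\sigma\in S$ and $j\in[q]$, choose an inclusion-minimal set $W_\tau\subseteq\{k:y_k\le\tau\}$ that meets every $F\in\mathcal F_d$ with $\min_F\pmb y\le\tau$. By minimality, for each $k\in W_\tau$ one of these sets meets $W_\tau$ in $k$ alone. The sets so obtained are irredundant, hence $|W_\tau|\le\nu$. Let $W$ list the union of all $W_\tau$ in nondecreasing order of cost.

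Take $F\in\mathcal F_d$ and a point $\sigma\in S$ of its interval. Some threshold lies between $\min_F\pmb y$ and $\min_F\pmb y+\sigma/q$. So $W$ meets $F$, and its first element in $F$ costs at most $\min_F\pmb y+\frac1q\max_F\pmb y$. Therefore

$$G_W(\pmb y)\le H(\pmb y)+\frac{1-\alpha}{q}U(\pmb y)\le(1+\varepsilon)H(\pmb y).\qquad∎$$

When $\rho(\mathcal C)>1$, a bounded number of guesses no longer locates the minima. We will show that it still describes almost every focal set apart from a few elements. The next proposition gives a convex substitute for $\varphi_F$ in that situation. The set $P$ consists of the undescribed elements, and $\theta$ is a guess of the ratio between the smallest and the largest cost outside $P$.

**Proposition 4.** *Let $P\subset F$ with $|P|=s\ge1$, let $a\in F\setminus P$ and $\theta\in(0,1]$, and put $\mu=\min\{\beta\theta,1/s\}$. For $\pmb y\ge\pmb 0$ define*

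$$w=\max\Big\{\frac{y_a}{\theta},\ \max_{F\setminus P}\pmb y\Big\},\qquad T=\max\{w,\max_P\pmb y\},\qquad \psi=T+\beta\min\{\theta w,\min_P\pmb y\},$$

$$\Lambda=\max\Big\{T,\ (1-s\mu)T+\mu\Big(w+\sum_{k\in P}y_k\Big)\Big\}.$$

*Then $\Lambda$ is convex and nondecreasing in $\pmb y$, and*

$$\varphi_F\le\psi,\qquad \Lambda\le\psi\le R\Lambda,$$

*where $R=\rho_{s+1}$ if $s\ge2$ or $\theta=1$, and $R=\rho_*$ otherwise.*

*Proof.* See Appendix A. ∎

The next proof uses a potential argument of the kind familiar from regularity lemmas (see, e.g., [8]).

**Theorem 6.** *For every hereditary class $\mathcal C$ and every $\varepsilon>0$, a $(\rho(\mathcal C)+\varepsilon)$-cover can be constructed in polynomial time from any mass function with $\mathcal F\in\mathcal C$.*

*Proof.* Write $\rho=\rho(\mathcal C)$. If $\rho=1/\alpha$, the single function $U$ suffices, as in [9]. Otherwise let $z$ be the largest integer with $\rho_z\le\rho$, and call a focal set *large* if it has more than $z$ elements. Put $s_0=z-1$, except that $s_0=0$ when $z=2$ and $\rho<\rho_*$. For $1\le s\le s_0$, the constant $R$ of Proposition 4 is then at most $\rho$.

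There is a constant $t\ge2$ such that

$$\text{no $t$ large focal sets induce a sunflower of type $(0,z+1)$ or $(1,s_0+1)$.}\tag{1}$$

Indeed, the types $(0,z+1)$ and $(1,z)$ have value $\rho_{z+1}>\rho$ and are absent. In the exceptional case the types $(1,2)$ and $(2,1)$ are absent and large sets have at least three elements, so Proposition 2 gives (1) for the type $(1,1)$.

Let $\eta$ be the reciprocal of a large integer, let $\delta=\eta/((z+1)t^2)$, and fix a rational $\rho'\in[\rho,\rho+\eta]$.

*Construction of the list.* Let $W$ be a sequence of distinct scenarios. For a large set $F$ that meets $W$, let $a(F)$ and $b(F)$ be the first and the last element of $W$ in $F$. The large sets with the same pair $(a,b)$ form a *cell*.

A scenario is *heavy* in a cell $\mathcal G$ if the members of $\mathcal G$ that contain it have mass greater than $\delta m(\mathcal G)$. In particular, $a$ and $b$ are heavy. For $F\in\mathcal G$, let $P_F$ be the set of its elements that are not heavy in $\mathcal G$. These notions depend only on $W$ and $m$.

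The list has one function $G=\alpha\sum_Fm(F)g_F$ for each $W$ of length at most $N$ and each assignment of a number $\theta\in\{0,\eta,2\eta,\dots,1\}$ to every cell. The constant $N$ is determined in Step 2 below. The terms are as follows.

- (i) If $F$ is a singleton, then $g_F=\varphi_F$. If $2\le|F|\le z$, then $g_F=\rho'\Lambda$, with an arbitrary $a\in F$, $P=F\setminus\{a\}$ and $\theta=1$.
- (ii) If $F$ is large and avoids $W$, then $g_F=(1+\beta)\max_F\pmb y$.
- (iii) If $F$ lies in a cell $(a,b)$ with $\theta>0$, and $1\le|P_F|\le s_0$, then $g_F=\rho'\Lambda$ with the parameters $P_F,a,\theta$.
- (iv) For the other members of a cell $(a,b)$, we put $g_F=\max_F\pmb y+\beta y_a$.

By Proposition 4, every $g_F$ is convex, nondecreasing and at least $\varphi_F$. The list has at most $(K+1)^N(1+1/\eta)^{N^2}$ members.

Now fix $\pmb y$ and write $U=U(\pmb y)$. If $U=0$, every function in the list vanishes at $\pmb y$, so assume $U>0$. We find a suitable member of the list in four steps.

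*Step 1: meeting most large sets.* Give $F$ the weight $m(F)\max_F\pmb y$, and start with $W$ empty. As long as some scenario lies in large sets that avoid $W$ and have total weight greater than $\delta U$, add it to $W$. This happens at most $1/\delta$ times.

At the end, the large sets avoiding $W$ have total weight less than $\eta U$. Otherwise, after normalizing their weights, every scenario would lie in sets of probability at most $\delta/\eta$. Proposition 1, applied to arbitrary $(z+1)$-element subsets, would then contradict (1). The bound remains true when $W$ is enlarged.

*Step 2: controlling the heavy scenarios.* From now on keep $W$ sorted by nondecreasing cost. Call a cell $(a,b)$ *regular* if every scenario $k$ that is heavy in it satisfies

$$y_a-\eta y_b\le y_k\le(1+\eta)y_b.\tag{2}$$

We enlarge $W$ until

$$\sum_{\text{irregular cells }\mathcal G=(a,b)}m(\mathcal G)\,y_b\le\eta U.\tag{3}$$

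While (3) fails, add to $W$ one heavy scenario violating (2) from each irregular cell, and recompute the cells. Consider the potential

$$\sum_{F\text{ large, meeting }W}m(F)\,\big(y_{b(F)}-y_{a(F)}\big)\in[0,U].$$

No term decreases when $W$ grows. In an irregular cell $\mathcal G$, the difference $y_{b(F)}-y_{a(F)}$ grows by at least $\eta y_b$ for sets of mass at least $\delta m(\mathcal G)$. Each round therefore raises the potential by more than $\delta\eta^2U$, and there are at most $1/(\delta\eta^2)$ rounds. A round adds at most $|W|^2$ scenarios. Hence the final length of $W$ is at most a constant $N$ depending only on $\delta$ and $\eta$.

*Step 3: few sets have many other elements.* Call a member $F$ of a cell $\mathcal G$ *crowded* if $|P_F|>s_0$. The crowded members have mass less than $\eta m(\mathcal G)$. Otherwise, normalize their masses and choose $s_0+1$ elements of each $P_F$. Every chosen element lies in sets of probability at most $\delta/\eta\le1/((s_0+1)t^2)$. Proposition 1 then gives $t$ sets that induce a sunflower of type $(1,s_0+1)$ with kernel $\{a\}$, contrary to (1).

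*Step 4: choosing $\theta$ and summing.* Assign $\theta=0$ to the irregular cells. In a regular cell, let $\theta$ be the smallest positive multiple of $\eta$ with $\theta y_b\ge y_a$. Then $\theta\le1$ and $\theta y_b\le y_a+\eta y_b$.

Let $F$ be a member of a regular cell that is not crowded. We claim that

$$g_F(\pmb y)\le\rho'\big(\varphi_F(\pmb y)+3\beta\eta y_b\big).\tag{4}$$

If $P_F=\emptyset$, this follows from (iv) and (2). Otherwise (iii) applies. Since $y_a/\theta\le y_b$ and $b\in F\setminus P_F$, we have $w=\max_{F\setminus P_F}\pmb y$ and $T=\max_F\pmb y$. Moreover, by (2),

$$\theta w\le\theta y_b+\eta y_b\le y_a+2\eta y_b\le\min_{F\setminus P_F}\pmb y+3\eta y_b .$$

Thus $\Lambda\le\psi\le\varphi_F+3\beta\eta y_b$, which proves (4).

It remains to add up the excess $m(F)(g_F-\rho'\varphi_F)$ over all focal sets. Note that $\sum_{\text{cells}}m(\mathcal G)y_b\le U$.

- In case (i) we have $\psi=\varphi_F$, so the excess is nonpositive.
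- The sets in case (ii) contribute at most $\beta\eta U$, by Step 1.
- Members of irregular cells and crowded sets satisfy $g_F\le\varphi_F+\beta y_b$. By (3) and Step 3, they contribute at most $2\beta\eta U$.
- All other sets contribute at most $3\rho'\beta\eta U$, by (4).

Using $\alpha U\le H(\pmb y)$, we obtain $G(\pmb y)\le\rho'(1+6\beta\eta)H(\pmb y)$. This is at most $(\rho+\varepsilon)H(\pmb y)$ when $\eta$ is small enough. ∎

This completes the proof of Theorem 1.

## 7 Application to possibilistic optimization

Let $\alpha\in(0,1)$. A normal possibility distribution $\pi:[K]\to[0,1]$ induces the mass function of the random cut $\{k:\pi(k)\ge\lambda\}$, with $\lambda$ uniform in $(0,1]$. The mass functions obtained in this way are exactly those with nested focal sets [5].

Several such mass functions can be pooled in different ways. The model of [9] with $r$ *fuzzy focal sets* amounts to a convex combination of $r$ of them. The *disjunctive rule* takes the union of independently drawn focal sets. *Dempster's rule* takes their intersection, conditioned on its being nonempty.

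**Corollary 1.** *For $r$ fuzzy focal sets, and for the disjunctive combination of $r$ possibility distributions, a $(1+\varepsilon)$-approximate solution is obtained from at most $K^{r^2\lceil\beta/\varepsilon\rceil}$ linear programs. This is a PTAS for fixed $r$. The problem is strongly NP-hard already for $r=1$.*

*Proof.* In both models a focal set is a union of cuts, at most one from each distribution. Suppose that $r+1$ focal sets each have an element lying in none of the others. Two of these elements come from cuts of the same distribution. These cuts are nested, so one of the two elements lies in both focal sets, a contradiction. Hence $\nu(\mathcal F)\le r$, and Theorem 5 applies; short sequences $W$ can be padded by repetition. The hardness is Theorem 3. ∎

**Corollary 2.** *For the disjunctive combination of a possibility distribution and a probability distribution, ROBF is approximable within $\rho_*+\varepsilon$ for every $\varepsilon>0$, and NP-hard to approximate within any constant below $\rho_*$. For $\alpha=1/2$ this threshold is $(1+\sqrt2)/2$.*

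*Proof.* The focal sets have the form $A\cup B$, where $A$ ranges over a nested family and $|B|\le1$. If $A$ may be empty, such families form a hereditary class $\mathcal C$. Of any two members of such a family, one has at most one element outside the other. All types with $s\ge2$ are therefore absent, so $\rho(\mathcal C)\le\rho_*$ and Theorem 6 applies.

Conversely, a sunflower of type $(2,1)$ with equal masses is the disjunctive combination of the indicator of its kernel with the uniform probability distribution on its petals. Theorem 2 gives the lower bound. ∎

**Corollary 3.** *For Dempster's combination of the mass functions of two possibility distributions, ROBF is NP-hard to approximate within any constant below $1/\alpha$.*

*Proof.* Take an instance from the proof of Theorem 2 of type $(0,z)$, with $z$ large. It has disjoint focal sets $P_1,\dots,P_t$ with a uniform mass function $m$, and all its scenario costs are bounded on $\mathbb X$ by a constant $c$.

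Give the nested sets $P_i\cup\dots\cup P_t$ masses proportional to $M^i$, and the nested sets $P_1\cup\dots\cup P_j$ masses proportional to $M^{-j}$. Dempster's rule gives $P_i\cup\dots\cup P_j$, for $i\le j$, a mass proportional to $M^{i-j}$. The terms with $i=j$ sum to $t$, and the others to at most $t/(M-1)$. The combination is therefore $(1-\lambda)m+\lambda m'$ for a mass function $m'$ and some $\lambda\le1/M$. Every objective value changes by at most $c/M$, so a large constant $M$ preserves the gap up to an arbitrarily small loss. Finally, $\rho_z\to1/\alpha$. ∎

## 8 Conclusions

For hereditary classes of explicitly given focal sets, two kinds of pattern determine the complexity of linear programming under the generalized Hurwicz criterion. Sunflowers fix the approximation threshold. When that threshold is 1, chains decide whether exact solution is possible, which places possibility theory on the boundary of tractability.

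The exponent in Theorem 6 is very large, so that theorem identifies the threshold without giving a practical method. The classification also does not cover combinatorial feasible sets. The covers remain valid there, but minimizing their members can be NP-hard.

## A Proof of Proposition 4

Since $0\le s\mu\le1$, the function $\Lambda$ is built from the coordinates by maxima and nonnegative combinations, so it is convex and nondecreasing. Put

$$\lambda=\min\{\theta w,\min_P\pmb y\},\qquad \Delta=w+\sum_{k\in P}y_k-sT .$$

Then $\psi=T+\beta\lambda$ and $\Lambda=T+\mu\max\{0,\Delta\}$. The inequality $\varphi_F\le\psi$ follows from $T\ge\max_F\pmb y$ and $\theta w\ge y_a$.

Each of the $s+1$ numbers $w$ and $y_k$, $k\in P$, is at most $T$. So $\Delta$ is at most the smallest of them. As $\mu\le\beta\theta$ and $\theta\le1$, we get $\mu\max\{0,\Delta\}\le\beta\lambda$, that is, $\Lambda\le\psi$.

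We now prove $\psi\le R\Lambda$. This is trivial for $T=0$, so by homogeneity assume $T=1$. Then $\lambda\le\theta$. Let $\lambda_0=(s-1)/s$, so that

$$\rho_{s+1}=\max\Big\{1+\beta\lambda_0,\ \frac{(1+\beta)s}{s+1}\Big\}\le R .$$

If $\lambda\le\lambda_0$, then $\psi/\Lambda\le1+\beta\lambda_0$. Suppose that $\lambda>\lambda_0$. One of the $s+1$ numbers equals 1 and the others are at least $\lambda$. Hence $\Delta\ge s(\lambda-\lambda_0)$ and

$$\frac{\psi}{\Lambda}\le\frac{1+\beta\lambda}{1+s\mu(\lambda-\lambda_0)}.\tag{5}$$

There are three cases.

1. If $\mu=1/s$, the right-hand side of (5) is a monotone function of $\lambda\in[\lambda_0,1]$. Its values at the endpoints are the two terms of $\rho_{s+1}$.

2. If $\mu=\beta\theta$ and $s\theta\ge1$, it is at most $(1+\beta\lambda)/(1+\beta(\lambda-\lambda_0))\le1+\beta\lambda_0$. The condition $s\theta\ge1$ holds when $\theta=1$. It also holds when $s\ge2$, because $\theta\ge\lambda>\lambda_0$.

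3. In the remaining case $s=1$, $\theta<1$ and $\mu=\beta\theta\ge\beta\lambda$. The right-hand side of (5) is then at most $(1+\beta\lambda)/(1+\beta\lambda^2)$. On $[0,1]$ this function is largest at the positive root $\lambda=1/(1+\sqrt{1+\beta})$ of $\beta\lambda^2+2\lambda=1$, where it equals $(1+\sqrt{1+\beta})/2\le\rho_*$. ∎
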